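# A dimension threshold for the convergence of smoothing methods for implicit mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing methods for mathematical programs with complementarity constraints (MPCC) are known to reach B-stationary points under the linear independence constraint qualification (LICQ), together with second-order and strict complementarity conditions. We determine how far the choice of smoothing can relax LICQ. We treat programs whose only constraints are vertical complementarity constraints, with a unique locally Lipschitz solution as a function of $n$ upper level variables. We consider methods that replace the implicit objective by a $C^2$ function of these variables depending linearly on the objective. Such a method is called faithful if its local minimizers accumulate only at limiting B-stationary points, also under vanishing perturbations of the objective. For affine constraint functions and $n\ge3$, a faithful method exists if and only if every tangent cone of the feasible set spans at most $n(n+3)/2$ dimensions. For $n\ge 3$, $C^1$ constraint functions and independent nondegenerate constraints, up to $n(n+1)/2$ degenerate constraints at each point can always be handled, and this number is sharp. LICQ allows at most $n$. The sufficiency proof is an existence proof and does not give an efficient algorithm.

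**Keywords** MPCC · Vertical complementarity · Smoothing method · LICQ · B-stationary point · Global convergence

## 1 Introduction

We study the mathematical program with vertical complementarity constraints

$$
\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& \min\{G_{i1}(z),\dots,G_{ik_i}(z)\}=0,\quad i=1,\dots,m,\end{array}\tag{1}
$$

where $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and all functions are continuously differentiable. The ordinary MPCC has $k_i=2$, and $k_i=1$ gives an equation. Throughout we work in the implicit setting of Luo et al. (1996):

**(A)** For every $x$ the constraints have exactly one solution $y=Y(x)$, and $Y$ is locally Lipschitz.

This holds, for example, for a linear complementarity problem in $y$ with a P-matrix. Constraint $i$ is *degenerate* at a feasible point if at least two of its functions vanish there. LICQ asks that the gradients of all vanishing $G_{ij}$ be linearly independent, so it allows at most $n$ degenerate constraints.

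Smoothing methods replace the minimum in (1) by a differentiable function. Facchinei et al. (1999) proved convergence of such a method to Clarke-type stationary points. Fukushima and Pang (1999) obtained B-stationary limits from LICQ, second-order necessary conditions and an asymptotic nondegeneracy assumption. Yin and Zhang (2006) used the aggregation function $-t\ln\sum_j\exp(-G_{ij}/t)$. They obtained B-stationary limits of second-order points under LICQ and upper level strict complementarity, and pointed out that this function also handles vertical constraints. Scholtes (2001) proved a parallel result for a relaxation method.

Later regularization methods reach the multiplier conditions known as C- and M-stationarity under weaker constraint qualifications; see Kanzow and Schwartz (2013) and, for vertical constraints, Wang et al. (2026). B-stationarity without LICQ has been obtained by working directly with the branches of the feasible set (Nurkanović and Leyffer 2025; Hu et al. 2026). These results leave a basic question. Is LICQ needed because of the smoothing functions that have been tried, or because of smoothing itself?

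In this paper we answer the question for all methods that replace $f(x,Y(x))$ by a smooth function of $x$ depending linearly on $f$. The class contains every substitution $f(x,Y_t(x))$ with $C^2$ maps $Y_t\to Y$, however they are tailored to the constraints. It also contains mollification of the implicit objective (Ermoliev et al. 1995). We call a method faithful if its local minimizers have the best limits that any such method can guarantee under vanishing perturbations of the objective (Definition 2.2). For affine $G_{ij}$ and $n\ge3$ we prove:

> *A faithful method exists if and only if every tangent cone of the feasible set spans a subspace of dimension at most $n(n+3)/2$.*

Sufficiency extends to nonlinear constraints. If $n\ge3$ and the nondegenerate constraints have independent gradients, then $n(n+1)/2$ degenerate constraints are allowed at each point, with any number of active functions and any linear dependences among them. With one more degenerate constraint every method can fail, even when the lower level problem is a linear complementarity problem with the identity matrix.

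The necessity proof adapts the count of second derivatives in Kuiper's (1970) bound on the codimension of smooth tight immersions. Banchoff (1965) showed that polyhedra can exceed that bound. The main work here is sufficiency. We approximate $Y$ by the solution of one linear elliptic equation whose source is confined to small balls. The maximum principle controls local minimizers outside the balls, and explicit models control them inside. The coefficients are built around a network of thin fibres, an idea known from homogenization (Camar-Eddine and Seppecher 2002). A related question, the effect of exact smooth parametrizations on stationary points, is studied by Levin et al. (2025).

Section 2 contains the definitions and three lemmas. Section 3 proves the convergence theorem and its converse. Section 4 discusses the scope of the results.

Notation: $N=n+m$, $\Pi(x,y)=x$, and $\mathcal F$ is the feasible set, that is, the graph of $Y$. The open ball with centre $x$ and radius $r$ is $D(x,r)$, and $D_r=D(0,r)$. We write $a:\nabla^2V=\sum a_{ij}\partial_i\partial_jV$, componentwise for maps.

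## 2 Preliminaries

Let $T(z)$ be the Bouligand tangent cone of $\mathcal F$ at $z$, and put

$$B(z)=\{c\in\mathbb R^N\mid c^Td\ge0\ \text{ for all } d\in T(z)\}.$$

Since $Y$ is locally Lipschitz, $\Pi T(z)=\mathbb R^n$.

**Definition 2.1** A point $\bar z\in\mathcal F$ is *B-stationary* for $f$ if $\nabla f(\bar z)\in B(\bar z)$. It is *limiting B-stationary* if there are feasible $z_k\to\bar z$ and $c_k\in B(z_k)$ with $c_k\to\nabla f(\bar z)$.

The second condition says that $-\nabla f(\bar z)$ lies in the limiting normal cone of the set $\mathcal F$ itself.

Let $\mathcal C$ be the space of $C^1$ functions on $\mathbb R^N$ with finite norm $\|f\|=|f(0)|+\sup|\nabla f|$. On a bounded set every $C^1$ objective agrees with a member of $\mathcal C$.

**Definition 2.2** A *smoothing method* for the constraints of (1) is a sequence of linear maps $S_\nu:\mathcal C\to C^2(\mathbb R^n)$ such that

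(i) $S_\nu f\to f(\cdot,Y(\cdot))$ locally uniformly for every $f$;

(ii) $S_\nu f=f$ if $f$ is an affine function of $x$ alone.

The method is *faithful* if the following holds along every subsequence. Whenever $\|f_\nu-f\|\to0$, $x_\nu$ is a local minimizer of $S_\nu f_\nu$, and $x_\nu\to\bar x$, the point $(\bar x,Y(\bar x))$ is limiting B-stationary for $f$.

No method can guarantee a smaller set of limits in this sense. Indeed, for $z_k,c_k$ as in Definition 2.1, the function $f(z)+(c_k-\nabla f(z_k))^Tz+|z-z_k|/k$ has a strict local minimum on $\mathcal F$ at $z_k$. Round off the norm slightly and call the result $f_k$. Then $\|f_k-f\|\to0$, and by (i), $S_\nu f_k$ has a local minimizer within $1/k$ of $\Pi z_k$ for all large $\nu$.

When the $G_{ij}$ are affine, the feasible points with a given active set form a relatively open convex polyhedron $\sigma$, which we call a *cell*. On $\sigma$ the cone $B(z)$ is a fixed cone $B_\sigma$, orthogonal to $\sigma-\sigma$. There are finitely many cells, so

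$$\bar z\text{ is limiting B-stationary}\iff \nabla f(\bar z)\in B_\sigma\text{ for a cell }\sigma\text{ with }\bar z\in\operatorname{cl}\sigma.\tag{2}$$

The condition that will replace LICQ is

**(D)** Near each of its points, $\mathcal F$ is contained in a $C^1$ submanifold of dimension at most $n(n+3)/2$.

*Example 2.1* Consider the constraints

$$\min\{y_i,\ y_i-a_i^Tx\}=0,\qquad i=1,\dots,m.\tag{3}$$

Here $Y_i(x)=\max\{0,a_i^Tx\}$, and aggregation gives $y_i=t\ln(1+\exp(a_i^Tx/t))$.

Take $n=1$, $m=2$, $a_1=1$, $a_2=2$ and $f=x+8y_1-4y_2$. Then $f=x$ on $\mathcal F$, so there is no limiting B-stationary point. The derivative of the smoothed objective depends only on $x/t$. It is negative at $x/t=1$ and tends to $1$ at infinity. Hence there are local minimizers converging to $0$, and aggregation is not faithful, although (D) holds.

If instead $n\ge2$ and the $a_i$ are nonzero and pairwise nonparallel, the functions $x_1,\dots,x_n,Y_1,\dots,Y_m$ are linearly independent. In that case $T(0)=\mathcal F$ spans $n+m$ dimensions.

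We use the following classical facts. Parts (i) and (ii) are in Gilbarg and Trudinger (2001, Theorems 17.18, 6.13 and 6.17). Part (iii) combines the strong maximum principle with unique continuation (Aronszajn 1957).

**Proposition 2.1** (i) *Let symmetric matrices $a_b(x)$ and functions $k_b(x)$ depend continuously on $b$ in a compact set and be uniformly bounded in $C^2(\bar D_R)$, with $a_b$ uniformly positive definite. Then $\min_b(a_b:\nabla^2\psi+k_b)=0$ has a solution $\psi\in C^2(D_R)\cap C(\bar D_R)$ vanishing on $\partial D_R$.*

(ii) *If $a$ and $g$ are bounded and $C^\infty$ in $D_R$, and $a$ is uniformly positive definite, then $a:\nabla^2V=g$ has a solution in $C^\infty(D_R)\cap C(\bar D_R)$ with any continuous boundary values.*

(iii) *For such $a$, a scalar solution of $a:\nabla^2F=0$ on a connected open set is constant if it has a local minimizer.*

For the rest of this section let $n\ge3$, let $\mathcal F$ be the graph of any locally Lipschitz map, and assume (D). Fix $\varepsilon\in(0,1)$ and put $\gamma=1/(4N+4)$. We first describe the pieces of the smoothing on which local minimizers will be allowed.

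**Definition 2.3** A *cap at $z^*\in\mathcal F$* is a $C^\infty$ map $\phi:\mathbb R^n\to\mathbb R^m$, harmonic outside $\bar D_\gamma$, that has a *tolerance* $\omega>0$ with the following property. If $W:D_{2\gamma}\to\mathbb R^m$ is harmonic, $|W|\le\omega$, $|c|=1$, and $c^T(\xi,\phi(\xi)+W(\xi))$ has a local minimizer in $\bar D_\gamma$, then $\operatorname{dist}(c,B(z^*))\le\varepsilon$.

The *spokes* of $\phi$ are the vectors $(\xi-\xi',\phi(\xi)-\phi(\xi'))$ with $|\xi|=1$ and $|\xi'|=1/2$.

The next lemma is the only place where the number $n(n+3)/2$ enters the construction.

**Lemma 2.1** *Let $z\in\mathcal F$ and $c_0\in B(z)$, $|c_0|=1$. Every neighbourhood of $z$ contains a point of $\mathcal F$ at which there is a cap with $c_0^Te>0$ for all its spokes $e$.*

*Proof* Write $c_0=(\mu,\lambda)$. Since $\Pi T(z)=\mathbb R^n$, we have $\lambda\ne0$. Let $L\supseteq T(z)$ be the tangent space at $z$ of the manifold in (D). Fix a radial $C^\infty$ function $p$ with $\Delta p>0$ on $D_\gamma$ and $\Delta p=0$ elsewhere. It increases strictly with $|\xi|$. Below, $c=(\mu',\lambda')$ and $W$ are as in Definition 2.3, and $\kappa>0$ is small.

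*Case 1: $c_0\perp L$.* Let $Y$ be differentiable at $\Pi z^*$ with derivative $A$. Put $\phi(\xi)=A\xi+\kappa p(\xi)\lambda$ and $\omega=\kappa$. The first-order condition at a minimizer gives $\mu'+A^T\lambda'=O(\kappa)$, with a constant independent of $z^*$. Since $(-A^T\lambda',\lambda')\in B(z^*)$, we can fix $\kappa$ so that $\phi$ is a cap for every such $z^*$.

By Rademacher's theorem we may let $z^*\to z$. The graph of $A$ is tangent to the manifold at $z^*$, so $\mu+A^T\lambda\to0$. The identity
$$c_0^T(\xi,\phi(\xi))=(\mu+A^T\lambda)^T\xi+\kappa|\lambda|^2p(\xi)$$
then gives the assertion about spokes.

*Case 2: $c_0\not\perp L$.* The space $E=\{e\mid(0,e)\in L\}$ has dimension at most $n(n+1)/2$. If $\lambda\perp E$, then on $L$ the functional $c_0$ depends only on the $x$-component. Being nonnegative on $T(z)$, it vanishes on $L$, a contradiction. So there is $v\in E$ with $\lambda^Tv=1$.

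Let $e_1,\dots,e_l$ be a basis of $E\cap\lambda^\perp$. Since $l\le n(n+1)/2-1$, there are linearly independent harmonic quadratic forms $q_1,\dots,q_l$. Choose a linear map $A$ whose graph lies in $L\cap c_0^\perp$, and put
$$\phi(\xi)=A\xi+\kappa\sum_jq_j(\xi)e_j+\kappa^2p(\xi)v,\qquad \omega=\kappa^2,\qquad z^*=z.$$
Then $c_0^T(\xi,\phi(\xi))=\kappa^2p(\xi)$, which gives the assertion about spokes.

Suppose $F=c^T(\xi,\phi+W)$ has a local minimizer in $\bar D_\gamma$. We have $\Delta F=\kappa^2(\lambda'^Tv)\Delta p$. If $\lambda'^Tv<0$, then $F$ is superharmonic and hence constant near the minimizer, contradicting $\Delta F<0$ on $D_\gamma$. Thus $\lambda'^Tv\ge0$.

At the minimizer, $\nabla^2F$ is positive semidefinite with trace $O(\kappa^2)$, so $\nabla^2F=O(\kappa^2)$. The independence of the $q_j$ gives $\lambda'^Te_j=O(\kappa)$. The first-order condition gives $\mu'+A^T\lambda'=O(\kappa)$. Therefore $c-(\lambda'^Tv)c_0$ is within $O(\kappa)$ of $L^\perp$. Since $\mathbb R_+c_0+L^\perp\subseteq B(z)$, $\phi$ is a cap for small $\kappa$. □

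We need one general position fact. Let $\Gamma\subset\mathbb R^N$ be a finite union of segments. There are arbitrarily small matrices $H$ such that $\Pi$ is injective on the image of $\Gamma$ under the shear

$$(x,y)\mapsto(x+Hy,y).\tag{4}$$

Indeed, pairs of distinct points of $\Gamma$ form a semialgebraic set of dimension at most two, and each pair excludes a set of matrices of codimension at least $n\ge3$.

Recall that an $N$-dimensional polytope is *simple* if exactly $N$ edges meet at each vertex.

**Lemma 2.2** *Let $R>0$ and $0<r<1/4$. There is a finite family of simple $N$-dimensional polytopes, lying over $D_{R+2}$ and within $2r$ of $\mathcal F$, whose interiors cover $\mathcal F\cap\Pi^{-1}\bar D_R$, such that:*

(i) *$\Pi$ is injective on the union of their edges, and no vertex of one lies on an edge of another.*

(ii) *Each vertex $w$ of a member $Q$ is assigned one of three types. An exit has $|\Pi w|>R$. An inner vertex lies in the interior of another member. A capped vertex has $|\Pi w|<R$, and there is a cap, at a point within $3r$ of $w$, all of whose spokes point from $w$ into the interior of $Q$.*

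*Proof* Put $\mathcal F'=\mathcal F\cap\Pi^{-1}\bar D_{R+1}$, and consider the compact set
$$\mathcal N=\{(z,c)\mid z\in\mathcal F',\ |c|=1,\ \operatorname{dist}(z-rc,\mathcal F)\ge r\}.$$
If $(z_0,c_0)\in\mathcal N$, then $z_0$ is a nearest point of $\mathcal F$ to $z_0-rc_0$, so $c_0\in B(z_0)$. By Lemma 2.1 and compactness there is $\theta\in(0,1)$ with the following property. For every $(z,c)$ in a neighbourhood of $\mathcal N$, some cap at a point less than $2r$ from $z$ satisfies $c^Te\ge\theta|e|$ on its spokes.

For small $\eta>0$, take a simple polytope $P$ between the balls of radii $1-\eta$ and $1$ about $0\in\mathbb R^N$. Use the polytopes $z+rP$, with $z$ in a finite $\eta r$-net of $\mathcal F'$. Their interiors cover $\mathcal F'$.

Let $w=z-rc$ be a vertex that is neither an exit nor inner. Then $1-\eta\le|c|\le1$ and $\operatorname{dist}(w,\mathcal F)\ge(1-2\eta)r$. For small $\eta$, all such pairs $(z,c)$ lie in the above neighbourhood of $\mathcal N$. For a spoke $e$ of the corresponding cap,
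$$\big|-c+\theta e/|e|\big|^2\le1-\theta^2<(1-\eta)^2.$$
So $e$ points from $w$ into the interior of $z+rP$.

These properties survive small affine perturbations. Translate the polytopes slightly so that no vertex lies on an edge of another member or over $\partial D_R$. Then apply a small shear (4). □

The last lemma reduces the construction of an elliptic equation to estimates along segments.

**Lemma 2.3** *Let $K\subset U\subset D_R$, with $K$ compact and $U$ open. Let $Z,g:\mathbb R^n\to\mathbb R^m$ be $C^\infty$, with $g=0$ outside $K$. There is a bounded upper semicontinuous function $u\ge0$ on $\mathbb R^n$, zero outside $D_R$, with the following properties.*

(i) *If the segment $x(t)=x(0)+te$, $0\le t\le\ell$, $|e|=1$, misses $\bar U$, then*
$$u(x(t))\le\Big(1-\frac t\ell\Big)u(x(0))+\frac t\ell\,u(x(\ell))+\int_0^\ell\min\{\sigma,\ell-\sigma\}\,|\partial_e^2Z(x(\sigma))|\,d\sigma.\tag{5}$$

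(ii) *For $h>0$, the function $u+h|x|^2$ is subharmonic on every open subset of $D_R$ on which $|\Delta Z-g|\le h$.*

(iii) *For every $\tau>0$ there are a matrix field $a$ as in Proposition 2.1(ii), equal to $I$ on $K$, and a $C^\infty$ solution of $a:\nabla^2V=g$ in $D_R$, such that*
$$\sup_{D_R}|V-Z|\le\max u+\tau,\qquad \max_K|V-Z|\le\max_Ku+\tau.$$

*Proof* Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $K$ and supported in $U$. For $0<\delta<1$ and $\delta I\preceq b\preceq2I$, put
$$a_b=\zeta I+(1-\zeta)b,\qquad k_b=\big(|a_b:\nabla^2Z-g|^2+\delta^2\big)^{1/2}.$$
Let $\psi_\delta$ be given by Proposition 2.1(i), extended by zero.

At each point of $D_R$, some $b$ satisfies $a_b:\nabla^2\psi_\delta+|a_b:\nabla^2Z-g|<0$. This condition is open in $x$ and convex in $b$. A partition of unity gives a smooth choice $b(x)$ satisfying it everywhere. Put $a=a_{b(x)}$, and solve $a:\nabla^2V=g$ with $V=Z$ on $\partial D_R$. The maximum principle, applied to $\psi_\delta-\lambda^T(V-Z)$ for unit vectors $\lambda$, gives
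$$|V-Z|\le\psi_\delta.\tag{6}$$

The choice $b=I$ shows that $\Delta\psi_\delta\ge-|\Delta Z-g|-\delta$. In particular, $0\le\psi_\delta\le C(R^2-|x|^2)$ in $D_R$, with $C$ independent of $\delta$. Define
$$u(x)=\limsup_{\delta\to0,\ x'\to x}\psi_\delta(x').$$
Upper limits of this kind preserve subharmonicity, which gives (ii). Part (iii) follows from (6) and compactness.

For (i), fix $\tau>0$. Let $q$ solve $q''(\sigma)=-|\partial_e^2Z(x(\sigma))|-\tau$, with end values $u(x(0))+\tau$ and $u(x(\ell))+\tau$. Then $q>0$. Take a closed cylinder about the segment, with coordinates $(\sigma,x^\perp)$, that misses $\bar U$. Make it so thin that $\partial_e^2Z$ differs from its value on the axis by less than $\tau/2$, and that $\psi_\delta\le q$ on the two ends for small $\delta$. For a large fixed $\beta$, the function $\psi_\delta-q(\sigma)-\beta|x^\perp|^2$ is nonpositive on the whole boundary.

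A positive maximum would lie in the interior of the cylinder and in $D_R$. At such a point, $b=ee^T+\delta I$ would give
$$0\le b:\nabla^2\psi_\delta+k_b\le q''+|\partial_e^2Z|+O(\delta)\le-\tau/2+O(\delta),$$
which is false for small $\delta$. Hence $u\le q$ on the segment. Let $\tau\to0$. The Green function of $[0,\ell]$ is at most $\min\{\sigma,\ell-\sigma\}$, and (5) follows. □

## 3 Global convergence of smoothing methods for MPCC

We first construct one smooth approximation of the solution map that serves all linear objectives.

**Lemma 3.1** *Let $n\ge3$, and let $Y:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz with graph $\mathcal F$ satisfying* (D). *For all $\varepsilon\in(0,1)$ and $R>1$ there is a $C^\infty$ map $V$ on $D_R$ with $|V-Y|\le\varepsilon$ and the following property. If $c\in\mathbb R^N$ and $x\in D_{R-1}$ is a local minimizer of $c^T(\cdot,V(\cdot))$, then some $z\in\mathcal F$ satisfies*
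$$|\Pi z-x|\le\varepsilon,\qquad\operatorname{dist}(c,B(z))\le\varepsilon|c|.\tag{7}$$

*Proof* We choose small parameters $r,s,h,\rho$, in this order. The letter $C_0$ denotes constants depending only on $N$ and on the Lipschitz constant of $Y$ on $\bar D_{R+3}$. The letter $C$ denotes constants independent of $h$ and $\rho$. The symbol $O(\cdot)$ refers to $\rho\to0$ with everything else fixed.

Choose a compactly supported $C^\infty$ map $Y_1$ with $|Y_1-Y|\le r$ on $D_{R+3}$. Put $C_1=1+\sup|\nabla^2Y_1|$ and $h_0=(r/C_1)^{1/2}$.

*Step 1: a network of segments.* Take the polytopes of Lemma 2.2. At each capped vertex $w$, let $\Sigma_w$ be the simplex spanned by $w$ and one interior point of each of its $N$ edges. Make it so small that $\Pi\Sigma_w$ contains the projection of no other capped vertex. Start a set $\Gamma$ with all edges of the polytopes and of these simplices.

To *resolve* a point of a polytope means the following. If the point lies on an edge, do nothing. Otherwise it lies in the relative interior of a face of dimension at least two. Add to $\Gamma$ a maximal segment of that face through the point, and resolve both endpoints. The dimension of the face drops each time, so the process ends.

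Resolve every inner vertex in a polytope containing it in its interior. Do the same for a finite subset of $\mathcal F\cap\Pi^{-1}\bar D_R$ whose projection is $h_0$-dense in $\bar D_R$ and avoids the projections of the capped vertices.

By Lemma 2.2(i), $\Pi$ is injective on the boundary of each two-dimensional face, and hence on that face. We can therefore choose all added segments so that their projections miss every $\Pi w$ with $w$ capped. The edges of $\Sigma_w$ not containing $w$ lie in two-dimensional faces through $w$, so their projections also miss $\Pi w$. Thus, near $\Pi w$, the set $\Pi\Gamma$ consists of $N$ rays.

Among $N+1$ equally spaced unit vectors in a plane, one makes an angle of at least $\pi/(N+1)$ with all these rays. Call it $e_w$. With $\phi$ the cap belonging to $w$, put
$$x_w=\Pi w+\tfrac s2e_w,\qquad\phi_w(x)=y_w+s\,\phi\big((x-x_w)/s\big),$$
where $y_w$ is chosen so that the graph of $\phi_w$ contains $w$. Define
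$$K_w=\bar D(x_w,2\gamma s),\qquad U_w=D(x_w,3\gamma s),\qquad \Omega_w=D(x_w,s),$$
and put $K=\bigcup K_w$, $U=\bigcup U_w$. The rays have distance at least $s/(N+1)=4\gamma s$ from $x_w$. Hence for small $s\le r$:

- the balls $D(x_w,2s)$ are disjoint and lie in $D_R$;
- $\bar U_w$ misses $\Pi\Gamma$ and every $\Pi\Sigma_{w'}$ with $w'\ne w$;
- the graph of $\phi_w$ over $\partial \Omega_w$ lies in the interior of $\Sigma_w$, by the property of the spokes.

On this last graph choose finitely many *entry points* whose projections are $h$-dense in $\partial \Omega_w$. Resolve them in $\Sigma_w$ by segments that miss the convex cylinder $\Pi^{-1}\bar U_w$. This is possible because through any point outside the cylinder there is a hyperplane missing it. That hyperplane meets the affine hull of the face in at least a line.

Every point of $\Gamma$ is now an exit, a capped vertex, or an interior point of a segment in $\Gamma$.

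*Step 2: a smooth map containing the network.* Glue the maps $\phi_w$ into $Y_1$ by cutoff functions of scale $s$, equal to $1$ on $\Omega_w$ and supported in $D(x_w,2s)$. Call the result $Y_0$. For small $s$, it is within $C_0r$ of $Y$ on $D_{R+3}$, and its second derivatives on these balls are at most $C_0rs^{-2}$. Let $g=\Delta\phi_w$ on $K_w$ and $g=0$ outside $K$.

Apply a shear (4) to $\Gamma$ alone, so that $\Pi$ becomes injective on it. We keep the names of its points and put $\Lambda=\Pi\Gamma$. If the shear is small enough, then:

- $\Lambda\subset D_{R+2}$ misses $\bar U$, and exits still lie outside $\Pi^{-1}\bar D_R$;
- each point of $\bar D_R$ is within $2h_0$ of $\Lambda$;
- each point of $\partial \Omega_w$ is within $2h$ of a projected entry point, and $|\Pi w-x_w|\le2s/3$.

For a small enough shear we can also correct $Y_0$, away from $\bar U$, so that its graph again contains all entry points and capped vertices. We take the correction, its first two derivatives and its Laplacian to be at most $h$.

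Subdivide $\Lambda$ into edges meeting only at common endpoints, called nodes. Include the projected entry points, exits and capped vertices among the nodes. At each node other than an exit or capped node, select two opposite edges that come from one segment of $\Gamma$.

For each edge $J$ choose an affine map $A_J$ whose graph contains the part of $\Gamma$ over $J$. For each node $q$ choose an affine map $A_q$ whose graph contains the part of $\Gamma$ over $q$ and over its selected edges, if any. Fix $\beta$ so large that, for small $\rho$, the $3\rho$-neighbourhoods of distinct edges meet only inside the balls $D(q,\beta\rho)$.

On the $3\rho$-neighbourhood of $\Lambda$ define a smooth map $E$ as follows. It equals $A_q$ on $D(q,\beta\rho)$, equals $A_J$ near $J$ outside the balls $D(q,2\beta\rho)$, and is interpolated by a radial cutoff in between. Since $A_q(q)=A_J(q)$ for incident pairs, $\nabla E=O(1)$ and $\nabla^2E=O(1/\rho)$.

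Let $d(x)=\operatorname{dist}(x,\Lambda)$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{d\le\rho\}$ and supported in $\{d<3\rho\}$, with $|\nabla^j\chi|\le C_0\rho^{-j}$ for $j=1,2$. Put
$$Z=Y_0+\chi\,(E-Y_0).$$
For small $\rho$ we have $|E-Y_0|\le C_0r$. Consequently $|Z-Y|\le C_0r$ on $D_R$, and
$$|\nabla^2Z|\le C_1+C_0r\big(s^{-2}\mathbf 1_{\{d\le3s\}}+\rho^{-2}\mathbf 1_{\{d\le3\rho\}}\big).\tag{8}$$
Also $Z=\phi_w$ on $K_w$, and $|\Delta Z-g|\le h$ on $\Omega_w\cap\{d>3\rho\}$. Finally, $E=Y_0$ at entry nodes and capped nodes, so
$$\nabla^2Z=O(1/\rho)\quad\text{within }O(\rho)\text{ of such a node}.\tag{9}$$

*Step 3: estimates.* Let $u_\rho$ be the function of Lemma 2.3, and put $M_\rho=\max u_\rho$. We first show that
$$M_\rho\le\max_\Lambda u_\rho+C_0r.\tag{10}$$

Let $x\in D_R\setminus\Lambda$ either lie outside all $\Omega_w$ or satisfy $d(x)\le3\rho$. Then $\bar D(x,d(x))$ misses $\bar U$. In the first case this follows from $d(x)\le|x-x_w|-s+2h$. Apply (5) to the segment of length $3d(x)/2$ that starts at a nearest point of $\Lambda$ and passes through $x$. Its point with parameter $\sigma$ has distance at least $\sigma/3$ from $\Lambda$. By (8) and $d(x)\le2h_0$, the integral in (5) is at most $C_0r$. Therefore
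$$u_\rho(x)\le\tfrac13\max_\Lambda u_\rho+\tfrac23M_\rho+C_0r.$$
This bound is trivial on $\Lambda$. By Lemma 2.3(ii) and the maximum principle, it holds at the remaining points with an extra term $h\le r$. This proves (10).

Next let $\Phi$ be the Newtonian potential of length measure on $\Lambda$. It is positive and harmonic off $\Lambda$. Because $n\ge3$, its infimum $I_\rho$ over $\{d\le3\rho\}$ tends to infinity as $\rho\to0$. Write $\mathcal P_w$ for the Poisson integral on $\Omega_w$. The maximum principle gives
$$u_\rho\le\mathcal P_wu_\rho+h+M_\rho\Phi/I_\rho\qquad\text{on }\Omega_w\setminus\Lambda.\tag{11}$$

Let $\rho\to0$ along a sequence, and define pointwise
$$v=\limsup\frac{u_\rho}{1+M_\rho}\in[0,1].$$
We need three inequalities for $v$.

(a) Along an edge, $\partial_e^2Z$ vanishes except within $O(\rho)$ of the ends, where it is $O(1/\rho)$. The same holds along the union of the two selected edges at a node. In both cases the integral in (5) is $O(\rho)$. Hence the maximum of $u_\rho$ on $\Lambda$ exceeds its maximum on the nodes by $O(\rho)$. Moreover, if the selected edges at $q$ end at $q_\pm$, and $q=\alpha q_-+(1-\alpha)q_+$, then
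$$v(q)\le\alpha v(q_-)+(1-\alpha)v(q_+).\tag{12}$$

(b) Let $x\in\partial \Omega_w$, and let $q$ be a nearest entry node. Consider the segment of length $\sqrt h$ from $q$ through $x$. It misses $\bar U$ for small $h$. It meets $\Lambda$ only at $q$, unless $x$ lies in one of finitely many two-dimensional planes. These meet $\partial \Omega_w$ in a null set. For all other $x$, we have $Z=Y_0$ on the segment except within $O(\rho)$ of $q$. By (9), the integral in (5) is at most $Ch+O(\rho)$. Since $|x-q|\le2h$,
$$v(x)\le v(q)+C\sqrt h\qquad\text{for almost all }x\in\partial \Omega_w.\tag{13}$$

(c) Let $q=\Pi w$ be a capped node. Apply (5) to a short segment centred at $q$ and parallel to no edge. By (9), the upper limit of the integral is at most a fixed multiple of the length. At the endpoints, (11) and Fatou's lemma give $v\le\mathcal P_wv+h$. Letting the length tend to zero, we get
$$v(q)\le(\mathcal P_wv)(q)+h.\tag{14}$$

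Let $M^*$ be the maximum of $v(q)+h^{1/4}|q|^2$ over the nodes. By (12) and strict convexity of $|q|^2$, it is attained at an exit or at a capped node. Suppose it is attained at a capped node $q=\Pi w$. By (13), $v(x)+h^{1/4}|x|^2\le M^*+C\sqrt h$ almost everywhere on $\partial \Omega_w$. The Poisson integral of $|x|^2$ at $q$ is
$$|q|^2+s^2-|q-x_w|^2\ge|q|^2+s^2/2.$$
So (14) gives $M^*\le M^*+C\sqrt h+h-h^{1/4}s^2/2$, which is false for small $h$.

The maximum is therefore attained at an exit, where $v=0$. Hence $v\le Ch^{1/4}$ at all nodes and, by (13), almost everywhere on each $\partial \Omega_w$. Using (a), (11) and the boundedness of the Poisson kernel on $K_w$, we obtain
$$\limsup_{\rho\to0}\ \frac{\max_{\Lambda\cup K}u_\rho}{1+M_\rho}\le Ch^{1/4}.$$
Together with (10), this shows that for small $h$, and then small $\rho$,
$$M_\rho\le C_0r,\qquad\max_Ku_\rho<s\,\omega,\tag{15}$$
where $\omega$ is the least tolerance of the caps used. If there are no capped vertices, the statements about $K$ are void.

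*Step 4: local minimizers.* By (15) and Lemma 2.3(iii), there is a solution of $a:\nabla^2V=g$ with $|V-Y|\le C_0r$. On each $K_w$, the map $V-\phi_w$ is harmonic and bounded by $s\omega$.

Let $x\in D_{R-1}$ be a local minimizer of $F=c^T(\cdot,V(\cdot))$. We may assume $|c|=1$. If $x\in\bar D(x_w,\gamma s)$ for some $w$, then Definition 2.3 applies after rescaling. It gives $z\in\mathcal F$ with $\operatorname{dist}(c,B(z))\le\varepsilon$ and $|\Pi z-x|\le3r+s$.

Otherwise $x$ lies in the connected open set $D_R\setminus\bigcup\bar D(x_w,\gamma s)$, on which $a:\nabla^2F=0$. By Proposition 2.1(iii), $F$ is constant there. Hence $c^T(\cdot,Y(\cdot))$ varies by at most $C_0r$ on $\bar D_R$. A minimizer $x'$ of $c^T(x',Y(x'))+|x'-x|^2$ over $\bar D_R$ therefore satisfies $|x'-x|^2\le C_0r$. For small $r$ it is an interior point, so
$$c+(2(x'-x),0)\in B(x',Y(x')).$$

In both cases (7) holds, and $|V-Y|\le\varepsilon$, provided $r$ was chosen small enough. □

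We now prove the convergence theorem.

**Theorem 3.1** *Let $n\ge3$, and assume* (A) *and* (D). *Then the constraints of* (1) *have a faithful smoothing method, with all $S_\nu f$ of class $C^\infty$.*

*Proof* Choose bounded linear operators $P_\nu$ of finite rank on $\mathcal C$ that fix affine functions, and such that $P_\nu f_\nu\to f$ in $C^1$ on compact sets whenever $\|f_\nu-f\|\to0$. For example, let $\ell_f$ be the first-order Taylor polynomial of $f$ at $0$, let $\vartheta$ be the centred tensor product quadratic B-spline, and put
$$P_\nu f(z)=\ell_f(z)+\sum_{j\in\mathbb Z^N,\ |j|\le\nu^2}(f-\ell_f)(j/\nu)\,\vartheta(\nu z-j).$$
On a fixed compact set and for large $\nu$, the sum is a local average of values of $f-\ell_f$. Its partial derivatives are local averages of difference quotients. This gives the required convergence.

Fix $\nu$. Let $1,z_1,\dots,z_N,\theta_1,\dots,\theta_l$ be a basis of the range of $P_\nu$, and put $\iota(z)=(z,\theta_1(z),\dots,\theta_l(z))$. Write $P_\nu f=c_0(f)+c(f)^T\iota$. There is $L_\nu\ge2$ with $|c(f)|\le L_\nu\|f\|$ and $\sup|\iota'|\le L_\nu$.

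The set $\iota(\mathcal F)$ is the graph of a locally Lipschitz map of $x$. It satisfies (D) with the same $n$, because $\iota$ is a $C^1$ embedding. Apply Lemma 3.1 to it with $R=\nu+1$ and $\varepsilon=1/(\nu L_\nu^2)$. Let $V_\nu$ be a $C^\infty$ map on $\mathbb R^n$ that agrees on $D_\nu$ with the resulting map, and define
$$S_\nu f(x)=c_0(f)+c(f)^T(x,V_\nu(x)).$$
This is linear in $f$ and fixes affine functions of $x$. On $D_\nu$ it differs from $(P_\nu f)(x,Y(x))$ by at most $\|f\|/\nu$. So it is a smoothing method.

Let $\|f_\nu-f\|\to0$, and let $x_\nu\to\bar x$ be local minimizers of $S_\nu f_\nu$. The tangent cone of $\iota(\mathcal F)$ at $\iota(z)$ is $\iota'(z)T(z)$. Multiplying by $\iota'^T$ in (7), we get for large $\nu$ points $z_\nu\in\mathcal F$ with
$$|\Pi z_\nu-x_\nu|\le1/\nu,\qquad\operatorname{dist}\big(\nabla(P_\nu f_\nu)(z_\nu),B(z_\nu)\big)\le\|f_\nu\|/\nu.$$
Thus $z_\nu\to\bar z=(\bar x,Y(\bar x))$ and $\nabla(P_\nu f_\nu)(z_\nu)\to\nabla f(\bar z)$. Hence $\bar z$ is limiting B-stationary. □

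The converse needs no restriction on $n$. The spurious minimizers it produces satisfy the second-order sufficient condition.

**Theorem 3.2** *Let the $G_{ij}$ be affine and assume* (A). *Suppose that $\dim\operatorname{span}T(\bar z)>n(n+3)/2$ at some $\bar z=(\bar x,\bar y)\in\mathcal F$. Then for every smoothing method there are a convex $C^\infty$ objective $f\in\mathcal C$ and, along a subsequence, vectors $e_\nu\to0$ and points $x_\nu\to\bar x$ such that:*

(i) *$x_\nu$ is a local minimizer of $S_\nu(f+e_\nu^Tz)$ with positive definite Hessian;*

(ii) *$\bar z$ is not limiting B-stationary for $f$.*

*Proof* Put
$$f_0(z)=\sum_{(i,j):\,G_{ij}(\bar z)=0}G_{ij}(z)+\sqrt{1+|x-\bar x|^2},\qquad c_0=\nabla f_0(\bar z).$$
All $G_{ij}$ are nonnegative on $\mathcal F$, so $\bar z$ is the unique minimizer of $f_0$ on $\mathcal F$. By Sard's theorem there are $\mu_\nu\to0$ such that all critical points of $S_\nu f_0+\mu_\nu^Tx$ are nondegenerate. Let $x_\nu$ minimize this function over $\bar D(\bar x,1)$. Then $x_\nu\to\bar x$, and for large $\nu$ the Hessian at $x_\nu$ is positive definite.

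Consider the linear map that sends $d\in\operatorname{span}T(\bar z)$ to the gradient and Hessian of $S_\nu(d^Tz)$ at $x_\nu$. Its target has dimension $n(n+3)/2$, so its kernel contains a unit vector $d_\nu$. Along a subsequence, $d_\nu\to d$. Since $0\ne d\in\operatorname{span}T(\bar z)$, we may change signs so that $d^Tv<0$ for some $v\in T(\bar z)$. For every $\tau>0$, assertion (i) holds with
$$f=f_0+\tau d^Tz,\qquad e_\nu=(\mu_\nu,0)+\tau(d_\nu-d).$$

For large $\tau$, the gradient $\nabla f(\bar z)=c_0+\tau d$ is not in $B(\bar z)$. Let $\sigma$ be a cell with $\bar z\in\operatorname{cl}\sigma\setminus\sigma$, and fix $z_\sigma\in\sigma$. Some function active at $\bar z$ is positive at $z_\sigma$, so $c_0^T(z_\sigma-\bar z)>0$. But $B_\sigma$ is orthogonal to $z_\sigma-\bar z$. Therefore $c_0+\tau d\in B_\sigma$ for at most one $\tau$. By (2), assertion (ii) holds for all large $\tau$. □

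**Corollary 3.1** *Let $n\ge3$, let the $G_{ij}$ be affine, and assume* (A). *A faithful smoothing method exists if and only if*
$$\dim\operatorname{span}T(z)\le\frac{n(n+3)}2\qquad\text{for all }z\in\mathcal F.$$

*Proof* Near $z$, the set $\mathcal F$ coincides with $z+T(z)$, so the inequality implies (D). Apply Theorems 3.1 and 3.2. □

**Corollary 3.2** *Let $n\ge3$ and let $b\ge0$ be an integer. Consider the programs* (1) *satisfying* (A) *in which, at each feasible point, at most $b$ constraints are degenerate and the active gradients of the other constraints are linearly independent. Every such program has a faithful smoothing method if and only if $b\le n(n+1)/2$.*

*Proof* Near a feasible point, the nondegenerate constraints define a $C^1$ manifold of dimension at most $n+b$ that contains $\mathcal F$. Thus Theorem 3.1 applies when $b\le n(n+1)/2$. For larger $b$, apply Theorem 3.2 at the origin of (3), with $m=b$ and pairwise nonparallel $a_i\ne0$. □

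For affine constraints, faithfulness gives the conclusion of Fukushima and Pang (1999) and Yin and Zhang (2006) for almost every linear perturbation of the objective. The last part of the proof is a polyhedral form of a genericity argument; compare Pauwels (2024).

**Corollary 3.3** *Let the $G_{ij}$ be affine, assume* (A), *and let $(S_\nu)$ be faithful. Let $f\in\mathcal C$ be $C^2$. For almost every $\mu\in\mathbb R^n$ the following holds. If $x_\nu$ satisfies the first- and second-order necessary conditions for minimizing $S_\nu(f+\mu^Tx)$, and $\bar x$ is an accumulation point of $(x_\nu)$, then $(\bar x,Y(\bar x))$ is B-stationary for $f+\mu^Tx$.*

*Proof* By Sard's theorem, for almost every $\mu$ all critical points of all the functions $S_\nu f+\mu^Tx$ are nondegenerate. The $x_\nu$ are then local minimizers, so $\bar z=(\bar x,Y(\bar x))$ is limiting B-stationary.

If $\bar z$ is not B-stationary, (2) gives a cell $\sigma$ with $\bar z\in\operatorname{cl}\sigma\setminus\sigma$ such that $\nabla f(\bar z)+(\mu,0)$ is orthogonal to $\sigma-\sigma$. Since $\Pi$ is injective on the affine hull of $\sigma$, this determines the orthogonal projection of $\mu$ onto $\operatorname{span}\Pi(\sigma-\sigma)$ as a $C^1$ function of $\bar z$. The set $\operatorname{cl}\sigma\setminus\sigma$ has smaller dimension than $\sigma$. Hence such $\mu$ form a null set. □

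## 4 Further remarks

For the programs of Corollary 3.2, the limit of smoothing is a count of degenerate constraints. LICQ allows $n$ of them, while a suitable smoothing can handle $n(n+1)/2$, the number of independent entries of a Hessian. Beyond this number, no choice of smoothing function, weights or shifts made independently of the objective is faithful for all programs. By Theorem 3.2, failure already occurs in (3) with two upper level variables and four complementarity constraints.

Theorem 3.1 is an existence result. Its smoothing depends on the whole constraint system, and we give no bound on the cost of computing it. Example 2.1 shows that the aggregation function cannot simply be substituted for it. For linear objectives, Lemma 3.1 provides a smoothing of the constraints alone, namely $y=V(x)$. For nonlinear objectives our method approximates the objective as well. We do not know whether $f(x,V(x))$ would suffice.

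Theorem 3.2 does not apply to relaxations that increase the number of degrees of freedom, or to methods that adapt the smoothing to the objective. We have not treated additional inequality constraints. Finally, the hypothesis $n\ge3$ is used to embed the network and to make it negligible for harmonic functions. Whether (D) is sufficient for $n=2$ remains open.

## References

Aronszajn N (1957) A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. J Math Pures Appl 36:235–249

Banchoff TF (1965) Tightly embedded 2-dimensional polyhedral manifolds. Am J Math 87:462–472

Camar-Eddine M, Seppecher P (2002) Closure of the set of diffusion functionals with respect to the Mosco-convergence. Math Models Methods Appl Sci 12:1153–1176

Ermoliev YM, Norkin VI, Wets RJ-B (1995) The minimization of semicontinuous functions: mollifier subgradients. SIAM J Control Optim 33:149–167

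Facchinei F, Jiang H, Qi L (1999) A smoothing method for mathematical programs with equilibrium constraints. Math Program 85:107–134

Fukushima M, Pang J-S (1999) Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In: Théra M, Tichatschke R (eds) Ill-posed variational problems and regularization techniques. Springer, Berlin, pp 99–110

Gilbarg D, Trudinger NS (2001) Elliptic partial differential equations of second order. Springer, Berlin

Hu Z, Liu X, Zeng S, Zhang J (2026) Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888

Kanzow C, Schwartz A (2013) A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. SIAM J Optim 23:770–798

Kuiper NH (1970) Minimal total absolute curvature for immersions. Invent Math 10:209–238

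Levin E, Kileel J, Boumal N (2025) The effect of smooth parametrizations on nonconvex optimization landscapes. Math Program 209:63–111

Luo Z-Q, Pang J-S, Ralph D (1996) Mathematical programs with equilibrium constraints. Cambridge University Press, Cambridge

Nurkanović A, Leyffer S (2025) A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835

Pauwels E (2024) A note on stationarity in constrained optimization. arXiv:2402.09831

Scholtes S (2001) Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J Optim 11:918–936

Wang J, Themelis A, Patrinos P (2026) A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048

Yin H, Zhang J (2006) Global convergence of a smooth approximation method for mathematical programs with complementarity constraints. Math Meth Oper Res 64:255–269
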